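# The Cost of Short and Sparse Queries for Learning Unanimously Acceptable Lotteries without Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lottery over $m$ alternatives that all $n$ stakeholders accept can be found with $O(nmL)$ accept/reject queries by eliciting every stakeholder in full, where $L=\log(1/\varepsilon)$ is the bit precision of the utilities. Choo, Goldberg and Teh showed that large populations need far fewer queries. Their algorithms, however, ask about lotteries that may use every alternative and take about $m^2L$ bits to write down. We show that always-correct algorithms need such complicated queries to obtain these savings.

Fix $\delta>0$, let $n\ge 2m$, and let $1/\varepsilon$ be at least a sufficiently large power of $m$. If queries have $\ell$-bit descriptions in any fixed encoding, with $\ell\le(1-\delta)m(m-1)L$, then $\Omega(\min\{mL,\,m^2L^2/\ell\})$ queries per stakeholder are necessary. If each query uses at most $k$ alternatives, then $\Omega((m-k)L)-O(m\log m)$ are necessary. For $n\ge m^5$ and $\ell\ge2\log(m/\varepsilon)$, $k\ge 2$, we match both bounds up to constant factors and an additive $O(m\log m)$ per stakeholder.

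## 1 Introduction

A stakeholder who is asked to approve a randomized deployment must first evaluate it. It is reasonable to ask about sending 70% of traffic to one model and 30% to another. It is much less reasonable to ask about a mixture of fifty models whose weights each have a hundred significant digits. A query count treats these two questions alike.

Both kinds occur in the work of Choo, Goldberg and Teh [CGT26], who introduced the problem of finding a unanimously acceptable lottery from accept/reject feedback. Their baseline, *full elicitation*, learns each stakeholder's constraint from $O(mL)$ questions of the first kind. Their randomized algorithm learns only a few constraints and has everyone else check candidate solutions. In large populations it makes $O(m\log n)$ queries per stakeholder, so the dependence on precision disappears. But the candidates are vertices of linear programs, and checking one is a question of the second kind.

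We ask how much of the saving survives when questions must be simple. The lower bound in [CGT26] is $\Omega(n+mL)$ for $n\ge m$. It leaves open that a constant number of simple questions per stakeholder could suffice. We show that, for the simplest questions, full elicitation is already optimal.

### 1.1 Our Results

As in [CGT26], algorithms may be randomized but must always be correct, and only queries are counted. The output lottery is never restricted.

Fix $\delta\in(0,1)$ and assume $\varepsilon\le m^{-C}$ for a large constant $C=C(\delta)$. The table gives the expected number of queries divided by $n$. The lower bounds need $n\ge2m$, and the upper bounds need $n\ge m^5$. Constants may depend on $\delta$.

| Restriction on each query | Lower bound | Upper bound |
|---|---|---|
| $\ell$ bits, $2\log\frac m\varepsilon\le\ell\le(1-\delta)m(m-1)L$ | $\Omega(\min\{mL,\frac{m^2L^2}{\ell}\})$ | $O(m+\min\{mL,\frac{m^2L^2}{\ell}\})$ |
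| denominator $\le\varepsilon^{-t}$, $1\le t\le(1-\delta)(m-1)$ | $\Omega(mL/t)$ | $O(m+mL/t)$ |
| at most $k$ alternatives, $2\le k<m$ | $\Omega((m-k)L)-O(m\log m)$ | $O(m+(m-k)L)$ |

**Short queries.** The first lower bound holds for every encoding of lotteries fixed in advance (Theorem 4.1). Ordinary fractions attain the upper bound. In particular, full elicitation is optimal up to a constant factor when queries have $O(mL)$ bits, which is the size of a stakeholder's entire utility vector.

**A sharp threshold.** With queries of $m(m-1)\log(2/\varepsilon+1)$ bits, $O(m)$ queries per stakeholder suffice once $n\ge m^3L^2$ (Theorem 3.2). Thus, as $\varepsilon\to0$, the query length needed to remove the per-stakeholder dependence on precision is $(1+o(1))\,m(m-1)L$.

**Sparse queries.** Up to the additive terms in the table, each alternative that queries must omit costs $\Theta(L)$ queries per stakeholder (Theorem 4.2). This holds even if probabilities are arbitrary reals and the omitted alternatives change from query to query. Omitting a $\delta$ fraction makes full elicitation optimal.

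**Predictions.** Both lower bounds hold even when the algorithm receives perfect lottery and permutation predictions (Remark 5.2).

### 1.2 Related Work

**Acceptable lotteries.** The closest work is [CGT26], whose model we use. Teh and Goldberg study minimizing the number of rejections [TG26a] and aggregated violation distances [TG26b]. The latter paper shows by counting that deterministically recovering *all* acceptance boundaries takes $\Omega(nmL)$ queries. Counting outputs cannot give our bounds, because all instances in our hard distribution have the same solution.

**Restricted linear queries.** Goldberg and Kwek [GK00] treat the precision of membership queries as a resource when learning a polytope. Erickson [E99] and Ailon and Chazelle [AC05] prove lower bounds for sparse linear decision trees that test degeneracy of real inputs. Our inputs are bounded integers, so an algorithm can deduce exact equalities from approximate ones. The lower bounds must allow for this.

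**Techniques we borrow.** Our outer algorithm is Clarkson's [C95], analyzed with the sampling lemma of Gärtner and Welzl [GW01]. Turning near-equalities into exact ones and dropping a dimension goes back to Meyer auf der Heide [M84] and Frank and Tardos [FT87]. Hopkins et al. [HKLM20] measure margins against a reference point, and Jiang [J21] amortizes dimension reductions with a lattice determinant. Our count of sparse queries matches the resolution of a net to a concentration probability, in the spirit of Rudelson and Vershynin [RV08].

## 2 Model and Preliminaries

There are $n$ agents and $m\ge2$ alternatives. Let $Q=1/\varepsilon\ge2$ be an integer and let $L=\log Q$. Logarithms are binary. Each agent has utilities $u\in\{0,\varepsilon,\dots,1\}^m$ and a threshold $\tau\in\{\varepsilon,\dots,1\}$. She accepts a lottery $x$ if $\langle u,x\rangle\ge\tau$. A query asks one agent about one lottery.

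We identify an agent with the integer vector $a=(u-\tau\mathbf 1)/\varepsilon\in[-Q,Q]^m$. She accepts $x$ exactly when $\langle a,x\rangle\ge0$. Conversely, every integer vector in $[-Q/2,Q/2]^m$ is an agent: take $\tau=\varepsilon\lfloor Q/2\rfloor$. A nonzero nonnegative vector stands for the lottery proportional to it.

**Query languages.** A *language* is a set $\mathcal Y$ of lotteries that depends only on $n,m,\varepsilon$. It has *length* $\ell$ if $|\mathcal Y|\le2^\ell$. A vector is *$k$-sparse* if it has at most $k$ nonzero entries. A lottery has *denominator at most $D$* if it is proportional to a nonnegative integer vector with coordinate sum at most $D$.

> **Problem (Unanimous Acceptability in a Language).** Querying only lotteries in $\mathcal Y$, output a lottery that all agents accept, or output Null if there is none.

A *$\mathcal Y$-algorithm* is a distribution over decision trees, each of which solves this problem on every instance.

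**Example 2.1.** Let $d=\lfloor Q/2\rfloor$. The agents $\pm(de_j-e_{j+1})$, for $j<m$, jointly accept only $(1,d,\dots,d^{m-1})$. This lottery has full support and denominator above $d^{m-1}$. It does have a short description in another encoding, which is why we allow arbitrary languages.

**Full elicitation.** The procedure LearnHyperplane of [CGT26] queries the pure lotteries and finds at most $m-1$ *turning points*, where the agent's boundary crosses an edge of the simplex. Each turning point has denominator at most $Q$, so binary search over such points finds it in $O(L)$ queries. Hence an agent can be elicited with $O(mL)$ queries from the *edge language*, which consists of the 2-sparse lotteries with denominator at most $Q$. This language has length $2\log(m/\varepsilon)$.

**Geometric facts.** We write $|\cdot|$ for the Euclidean norm and $\pi_V$ for orthogonal projection onto $V$. If $U$ is spanned by integer vectors, $\det U$ denotes the determinant of the lattice of all integer points in $U$.

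* **(F1)** Choose from a finite set of vectors a basis of its span with maximum volume. By Cramer's rule, every member of the set has coefficients in $[-1,1]$ in this basis.
* **(F2)** Let $U'\subseteq U$ be spanned by integer vectors, and let integer vectors $g_1,\dots,g_e$ complete a basis of $U'$ to a basis of $U$. Then $\det U/\det U'$ is at most the volume spanned by the components of the $g_i$ orthogonal to $U'$. In particular, it is at most $\prod_i|g_i|$. This holds for any inner product.
* **(F3)** In a lattice of rank $d$, the covering radius times the length of a shortest nonzero dual vector is at most $d/2$ [B93, Theorem 2.2].

## 3 Algorithms with Short and Sparse Queries

We first show that any conversation with one agent can be translated into short, sparse queries at an additive cost. Let $L'=\log(m/\varepsilon)$.

**Lemma 3.1.** *Let $2\le k\le m$ and $b\ge12L'$. A deterministic procedure answers any adaptive sequence of $q$ queries to one agent using*
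$$O\big(q+m+(m-k+1)L'+mL'^2/b\big)$$
*queries that are $k$-sparse and have denominator at most $2^b$.*

The procedure rounds each query. Rounding fails only when the agent is almost indifferent. In that case we obtain an exact linear equation for her vector, either for free or with $O(L')$ queries. A determinant argument shows that we pay only $O(mL'/b)$ times. Combining this with Clarkson's algorithm gives the following.

**Theorem 3.2.** *Let $n\ge m$.*

*(i) For $k$ and $b$ as in Lemma 3.1, there is an always-correct algorithm whose queries are $k$-sparse with denominator at most $2^b$, and whose expected number of queries is*
$$O\big(n\,(m+(m-k+1)L'+mL'^2/b)+m^{5/2}\sqrt n\,L\big).$$

*(ii) For some language $\mathcal Y$ of length $m(m-1)\log(2Q+1)$, there is a $\mathcal Y$-algorithm that makes $O(nm+m^{5/2}\sqrt n\,L)$ queries in expectation.*

The proofs are in Appendix A.

## 4 Lower Bounds on Query Complexity

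Our main results show that the translation costs in Lemma 3.1 are inherent to the problem.

**Theorem 4.1.** *For every $\delta\in(0,1)$ there are $c,C>0$ such that the following holds. Let $n\ge2m$ and $\varepsilon\le m^{-C}$, and let $\mathcal Y$ have length $\ell\le(1-\delta)m(m-1)L$. Then every $\mathcal Y$-algorithm makes at least*
$$c\,n\cdot\frac{m^2L^2}{\ell+mL}$$
*queries in expectation on some feasible instance.*

**Theorem 4.2.** *There are absolute constants $c,C>0$ such that the following holds. Let $n\ge2m$ and $k<m$, and let $\mathcal Y$ be the set of all $k$-sparse lotteries. Then every $\mathcal Y$-algorithm makes at least*
$$n\,\big(c\,(m-k)L-Cm\log m\big)$$
*queries in expectation on some feasible instance.*

*Proof idea (full proofs in Appendix B).* We use $m$ agents to force a single solution $x$. The other agents are random and exactly indifferent at $x$. The algorithm must prove that each of them accepts $x$.

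We show that such a proof rests on a few *essential* queries, at which the agent is nearly indifferent too. Each essential query after the first makes the agent's answers less likely by a factor of $2^{\Omega(L)}$. On the other hand, the essential queries nearly determine $x$, and there are $2^{\Omega(m^2L)}$ choices of $x$. A short query supplies $O(\ell+mL)$ bits of this description, so $\Omega(m^2L/(\ell+mL))$ essential queries are needed. Sparse queries have no length bound. For them we show that a few essential queries supply only about a $k/m$ fraction of the description.

## 5 Tightness and Predictions

**Corollary 5.1.** *The bounds in the table of Section 1.1 hold under the assumptions stated there. The upper bound in the first row is for a suitable language of length $\ell$.*

*Proof.* We may assume $C\ge1$, so $L'\le2L$. There are at most $2^{m(b+1)}$ lotteries with denominator at most $2^b$.

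The first and third lower bounds are Theorems 4.1 and 4.2. The second follows from Theorem 4.1 with $\ell=m(tL+1)$ and $\delta/2$ in place of $\delta$.

For the upper bounds, note that $m^{5/2}\sqrt n\,L\le nL$ and that each claimed bound is at least $L$. If $\ell<13mL'$ in the first row, or $t<24$ in the second, use full elicitation in the edge language. Otherwise apply Theorem 3.2(i) with $k=m$ and with $b=\ell/m-1$ or $b=tL$, respectively. For the third row, apply it with $b=12mL'$. ∎

**Remark 5.2.** With unrestricted queries, a correct lottery prediction is confirmed in $n$ queries [CGT26, Section 5.2]. In our hard distribution, the solution and the $m$ agents who force it are fixed. We may therefore reveal both to the algorithm without changing the proofs. So Theorems 4.1 and 4.2 hold under perfect lottery and permutation predictions, provided that the language does not depend on the advice and the algorithm stays correct when the advice is wrong.

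## 6 Conclusion and Future Work

For always-correct algorithms in large populations, the saving over full elicitation depends on how complicated a query may be. We determined this dependence for query length and for support size, up to constant factors and additive terms independent of $\varepsilon$.

Two questions remain. Our lower bounds concern certificates, so they do not cover algorithms that may err. Also, the procedure of Lemma 3.1 enumerates lattice points, and we have not shown that it can run in polynomial time.

## A Omitted Proofs from Section 3

### A.1 Proof of Lemma 3.1

Let $a$ be the agent's vector. Put $\rho=mQ\ge4$ and $F=2^{b/2}\ge\rho^6$.

**Step 1: Reducing to $k$ coordinates.** Query all pure lotteries. If the answers agree, they determine every later answer. Otherwise fix $r$ with $a_r<0$. For each accepted $j$, query $Qe_j+e_r$, which is accepted exactly when $a_j>0$. If no coordinate is positive, the agent accepts exactly the lotteries supported on her accepted alternatives, and we are done.

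Otherwise fix $s$ with $a_s>0$, and a set $K$ of $k$ coordinates containing $r$ and $s$. Find the turning point on the edge $(r,s)$. For each $j\notin K$, find the turning point on $(r,j)$ if $j$ is accepted, and on $(j,s)$ otherwise. This takes $O((m-k+1)L)$ queries and gives $a_j/a_s$ for all $j\notin K$.

Every value $\langle a,x\rangle$ can now be written as $\langle a|_K,y\rangle$ for a known $y\in\mathbb R^K$. From here on, we work in $\mathbb R^K$ and write $a$ for $a|_K$.

**Step 2: Signed queries.** Query $\mathbf 1$. If it is accepted, let $\alpha$ be the largest number for which $\mathbf 1+\alpha e_r$ is accepted. Otherwise let $\alpha$ be the smallest number for which $\mathbf 1+\alpha e_s$ is accepted. In both cases $\alpha\in[0,\rho]$ is a fraction with denominator at most $Q$. Binary search over these fractions finds it in $O(L')$ queries.

Clearing the denominator gives a positive integer vector $z$ with $\langle a,z\rangle=0$ and coordinate sum at most $\rho^2$. The queries of the search obey the same bound.

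For an integer vector $w$ with entries of absolute value at most $\rho F$, the query $(\lfloor\rho F\rfloor+1)z+w$ tests whether $\langle a,w\rangle\ge0$. Its denominator is at most $3\rho^3F\le2^b$. So two queries give the sign of $\langle a,w\rangle$.

**Step 3: Answering a query $y$.** Call an integer vector *short* if its norm is at most $\rho$. Then $a$ is short. Across all queries, we maintain a subspace $U$ that contains $a$ and is spanned by short vectors. Initially $U=\mathbb R^K$.

If $\pi_Uy=0$, answer "accept". Otherwise let $u=\pi_Uy/|\pi_Uy|$, so that $\langle a,u\rangle$ has the sign of $\langle a,y\rangle$. Round $Fu$ coordinatewise to an integer vector $v$. Then
$$|\langle a,v\rangle-F\langle a,u\rangle|\le\rho/2.$$
Let $\theta=\langle a,v\rangle/a_s$. Step 2, applied to $w=t_2v-t_1e_s$, compares $\theta$ with any fraction $t_1/t_2\in[-\rho,\rho]$ with $1\le t_2\le Q$.

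Compare $\theta$ with $\pm\rho$. If $|\theta|>\rho$, then $\langle a,u\rangle$ has the sign of $\theta$, and we answer. Otherwise $|\langle a,v\rangle|\le\rho Q$, so $a$ belongs to
$$Z=\{g\in U:\ g\text{ is short and }|\langle g,u\rangle|\le\rho^2/F\}.$$
We then replace $U$ by the following proper subspace $U'$, and try $y$ again.

* **Case 1: $Z$ does not span $U$.** Let $U'=\operatorname{span}Z$. This needs no queries.
* **Case 2: $Z$ spans $U$.** Find $\theta$ exactly by binary search, in $O(L')$ queries. Put $u'=\pi_U(v-\theta e_s)/F$. Then $\langle a,u'\rangle=0$ and $|u'-u|\le2\rho/F\le1/2$. Let $U'$ be the span of the short vectors in $U$ orthogonal to $u'$.

**Step 4: Counting queries.** Every attempt answers a query or lowers $\dim U$, so there are at most $q+m$ attempts. Each costs $O(1)$ queries apart from the search in Case 2.

Define $\Psi(U)=\rho^{\dim U}/\det U$. Initially $\Psi\le\rho^m$. By (F2), $\Psi\ge1$ always, and Case 1 does not increase $\Psi$.

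In Case 2, choose $g_1,\dots,g_e\in Z$ completing a basis of $U'$ to a basis of $U$. The orthogonal complement of $U'$ in $U$ contains $u'$. The component of each $g_i$ along $u'$ has length at most
$$2(\rho^2/F+2\rho^2/F)=6\rho^2/F.$$
Expanding the volume in (F2) along this coordinate gives
$$\frac{\det U}{\det U'}\le e\cdot\frac{6\rho^2}{F}\cdot\rho^{e-1},\qquad\text{so}\qquad\frac{\Psi(U')}{\Psi(U)}\le\frac{6m\rho}{F}\le F^{-1/2}=2^{-b/4}.$$
Hence Case 2 occurs at most $4mL'/b$ times. ∎

### A.2 Proof of Theorem 3.2

For a set $A$ of agents, let $\mathrm{Select}(A)$ be the lexicographically largest lottery they all accept, or Null if there is none. By Helly's theorem and [CGT26, Lemma C.1], $A$ has a *witness*: a subset of at most $m$ agents with the same value of Select.

Start with $G=\varnothing$ and repeat the following round.

1. Elicit a uniformly random set $A$ of $h=\lceil\sqrt{mn}\rceil$ agents, using the edge language.
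2. Compute $x=\mathrm{Select}(G\cup A)$. If it is Null, return Null.
3. Ask every agent about $x$. If all accept, return $x$. Otherwise elicit those who reject and add them to $G$.

Any returned answer is correct. Fix a witness for the whole population. If some agent rejects $x$, then so does a member of this witness [CGT26, Lemma C.3]. That member was not in $G$ and now joins it. So there are at most $m+1$ rounds.

Consider any set $A'$ of $h+1$ agents. An agent $i\in A'$ who rejects the lottery $\mathrm{Select}(G\cup(A'\setminus\{i\}))$ lies in every witness of $G\cup A'$. So $A'$ contains at most $m$ such agents. By symmetry, the expected number of rejections in a round is at most $(n-h)m/(h+1)\le\sqrt{mn}$. Elicitation therefore costs $O(m^{5/2}\sqrt n\,L)$ queries in expectation.

Each agent also receives at most $m+1$ queries about candidates. Translating these by Lemma 3.1 proves (i).

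For (ii), ask them directly. Each candidate is a vertex of a polytope defined by agents and by the simplex. It therefore spans the orthogonal complement of some $m-1$ vectors in $\{-Q,\dots,Q\}^m$. The same is true of each lottery in the edge language. There are at most $(2Q+1)^{m(m-1)}$ such lotteries. ∎

## B Omitted Proofs from Section 4

### B.1 The hard distribution

Both proofs use integers $\lambda\ge2$ and $W$ satisfying
$$W\ge81m^4,\qquad Q\ge2500\,m^6\lambda W^2.\tag{1}$$
Put
$$H=\lambda^{m-1},\qquad B=48m^2\lambda,\qquad R=\tfrac32mBW=72m^3\lambda W.$$
By (1), every integer vector of norm at most $R$ is an agent, and there are at most $Q^m$ such vectors.

**Lemma B.1.** *There is a set $X\subseteq\{H+1,\dots,2H\}^m$ of $\Omega(H^m/\log H)$ pairwise nonparallel vectors with the following property. For each $x\in X$ there are integer vectors $b_1,\dots,b_{m-1}\in x^\perp$ such that*
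$$\tfrac B2|c|\le\Big|\sum_ic_ib_i\Big|\le\tfrac{3B}2|c|\qquad\text{for all }c\in\mathbb R^{m-1}.\tag{2}$$

*Proof.* Let $x_m=P$ be a prime in $(H,2H]$. By Chebyshev's estimates there are $\Omega(H/\log H)$ choices. Put $\kappa=H/(12\lambda)$. Discard $x$ if there is a $z\in\{1,\dots,P-1\}$ such that $zx_i$ is within $\kappa$ of a multiple of $P$ for every $i<m$.

The $H$ possible values of $x_i$ are distinct modulo $P$. If $\kappa<1$, only $P\mathbf 1$ is discarded. If $\kappa\ge1$, at most $P(3\kappa)^{m-1}\le2H^{m-1}/4^{m-1}$ vectors are discarded. In both cases at least half of the $H^{m-1}$ vectors remain.

Let $X$ consist of the remaining vectors, over all $P$. Each is positive and has coprime entries, so no two are parallel.

Fix $x\in X$, and suppose $g\in\mathbb Z^m$ is within distance $1/(48\lambda)$ of the line $\mathbb Rx$. Then
$$|g_mx_i-g_iP|\le4H/(48\lambda)=\kappa\quad\text{for all }i<m.$$
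Since $x$ was not discarded, $P$ divides $g_m$. Since $\kappa<P$, all these differences vanish, so $g\in\mathbb Rx$.

Thus every nonzero vector in $\pi_{x^\perp}\mathbb Z^m$ is longer than $1/(48\lambda)$. This lattice is the dual of $\mathbb Z^m\cap x^\perp$. By (F3), the latter has covering radius at most $24m\lambda=B/(2m)$.

Take an orthonormal basis $f_1,\dots,f_{m-1}$ of $x^\perp$, and let $b_i$ be a point of $\mathbb Z^m\cap x^\perp$ nearest to $Bf_i$. Then $|\sum_ic_i(b_i-Bf_i)|\le B|c|/2$, which gives (2). ∎

Fix $x\in X$. A *random agent* is $a=\sum_ic_ib_i$, where $c$ is uniform in $\{1,\dots,W\}^{m-1}$. She takes $W^{m-1}$ equally likely values, all in $x^\perp$ and of norm at most $R$.

The *hard distribution for $x$* has the $m$ fixed agents $b_1,\dots,b_{m-1},-\sum_ib_i$, together with $n-m$ independent random agents. A lottery accepted by the fixed agents is orthogonal to every $b_i$. Hence $x$ is the unique unanimously acceptable lottery.

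**Lemma B.2.** *For every subspace $V\subseteq x^\perp$ of dimension $d$, a random agent satisfies*
$$\Pr[\,|\pi_Va|\le2mB\,]\le W^{-d/2}.$$

*Proof.* Assume $d\ge1$. Let $G:\mathbb R^{m-1}\to V$ have columns $\pi_Vb_i$. Any $v\in V$ equals $\sum_ic_ib_i$ for some $c$, and (2) gives
$$|v|^2=\langle c,G^\top v\rangle\le(2|v|/B)\,|G^\top v|.$$
So $|G^\top v|\ge B|v|/2$.

Let $G_I$ consist of $d$ columns of maximum volume. By (F1), $|G^\top v|\le m|G_I^\top v|$. Hence the least singular value of $G_I$ is at least $B/(2m)$.

Condition on the coefficients of $a$ outside $I$. Two choices of the remaining coefficients that both give $|\pi_Va|\le2mB$ are at distance at most $8m^2$. So at most $(9m^2)^d\le W^{d/2}$ of the $W^d$ choices qualify. ∎

### B.2 Certificates and essential queries

A *certificate for $x$* is a finite list of queries from $\mathcal Y$, with answers, such that every agent consistent with the list accepts $x$. Its *mass* is the probability that a random agent is consistent with it. Let $p(x)$ be the largest mass of a certificate for $x$.

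**Lemma B.3.** *Let $n>m$. If a $\mathcal Y$-algorithm exists, then $p(x)>0$, and the algorithm makes at least $(n-m)\log(1/p(x))$ queries in expectation on the hard distribution for $x$.*

*Proof.* Fix the algorithm's randomness, and consider a leaf reached with positive probability. Its output is $x$.

The queries to any one agent on the path to this leaf, with her answers, form a certificate. Otherwise we could replace her by a consistent agent who rejects $x$, and the tree would still output $x$.

The random agents are independent, so the leaf has probability at most $p(x)^{n-m}$. The leaf distribution therefore has entropy at least $(n-m)\log(1/p(x))$. The expected depth of a binary tree is at least this entropy. Finally, average over the algorithm's randomness. ∎

The next lemma extracts the essential queries. Its bounds do not depend on the number of queries in the certificate.

**Lemma B.4.** *Consider a certificate for $x$ of mass $p>0$. Let $T$ be the set of values of the random agent that are consistent with it, and put $J=\lfloor2\log(1/p)/\log W\rfloor$.*

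*(i) If $U$ is a subspace with $T\subseteq U\subseteq x^\perp$, then $x^\perp$ is spanned by $U$ and at most $J$ integer vectors of norm at most $R$.*

*(ii) There are positive multiples $y_1,\dots,y_j$ of queries in the certificate, with $1\le j\le\min\{m,J+1\}$, such that:*

* *(a) $|y_i|\ge1/B$ and $|\langle a,y_i\rangle|\le1$ for all $i$ and all $a\in T$;*
* *(b) every $g\in\mathbb Z^m$ with $|g|\le10mR$ and $\max_i|\langle g,y_i\rangle|\le30m$ lies in $x^\perp$.*

*Proof.* For (i), apply Lemma B.2 to the orthogonal complement of $U$ in $x^\perp$. It shows that this complement has dimension at most $J$. Complete $U$ using the vectors $b_i$.

We prove (ii) in three steps. Put $\Gamma=16m^2W$.

**Step 1: Rescaling.** Call a query $y$ of the certificate *tied* if it is orthogonal to all of $T$. Scale each untied query so that $\max_{a\in T}|\langle a,y\rangle|=1$. Scale each tied query so that every nonzero value of $|\langle g,y\rangle|$, over integer vectors with $|g|\le10mR$, is at least $\Gamma$. This is possible because there are finitely many such $g$.

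**Step 2: Undetected perturbations lie in $x^\perp$.** Let $g$ be an integer vector with $|g|\le10mR$, and suppose $|\langle g,y\rangle|<\Gamma$ for every rescaled query $y$. We claim that $g\in x^\perp$.

Choose from $T$ a maximum-volume basis of its span, and let $a^*$ be the sum of this basis.

Suppose $y$ is untied. All members of $T$ give the same answer to $y$, so their inner products with $y$ are all nonnegative or all negative. By (F1), $|\langle a^*,y\rangle|\ge\max_{a\in T}|\langle a,y\rangle|=1$. Hence both vectors $\Gamma a^*\pm g$ give the recorded answer to $y$.

Suppose $y$ is tied. Then $\langle g,y\rangle=0$, so both vectors are orthogonal to $y$. Again they give the recorded answer.

Both vectors have norm at most
$$\Gamma mR+10mR\le17m^3WR=1224\,m^6\lambda W^2\le Q/2.$$
So they are agents consistent with the certificate, and both accept $x$. Since $\langle a^*,x\rangle=0$, we get $\langle g,x\rangle=0$.

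**Step 3: Selecting the queries.** Choose rescaled queries $y_1,\dots,y_j$ maximizing $B^j\operatorname{vol}(y_1,\dots,y_j)$, where $j$ is free and the empty list has value 1. They are linearly independent. Let $Y$ be their span. Comparing with the lists obtained by adding, exchanging or deleting one query gives, respectively:

* every rescaled query $y$ is within distance $1/B$ of $Y$;
* $\pi_Yy$ has coefficients in $[-1,1]$ in the basis $y_1,\dots,y_j$;
* each $y_i$ is at distance at least $1/B$ from the span of the others.

The third property and the scaling give (a). For $g$ as in (b), the first two give
$$|\langle g,y\rangle|\le30m^2+10mR/B=30m^2+15m^2W<\Gamma$$
for every rescaled query $y$. So Step 2 gives (b). Since $e_1\notin x^\perp$, (b) forces $j\ge1$.

By the third property, the basis of $Y$ dual to $y_1,\dots,y_j$ consists of vectors of norm at most $B$. Hence $|\pi_Ya|\le mB$ for all $a\in T$. The subspace $Y\cap x^\perp$ has dimension at least $j-1$, so Lemma B.2 gives $p\le W^{-(j-1)/2}$. That is, $j\le J+1$. ∎

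### B.3 Proof of Theorem 4.1

Take $\lambda=\lfloor Q^{1-\delta/2}\rfloor$ and $W=\lfloor Q^{\delta/8}\rfloor$, and write $M=m(m-1)L$. If $C$ is large enough in terms of $\delta$, then (1) holds, $\log W\ge\delta L/16$, and Lemma B.1 gives
$$|X|>(m+1)\,2^{(1-3\delta/4)M}.\tag{3}$$
Put
$$J_0=\left\lfloor\frac{\delta M}{4(\ell+2mL)}\right\rfloor.$$
Call $x\in X$ *easy* if it has a certificate of positive mass with $J\le J_0$. We count the easy vectors.

For an easy $x$, take the vectors $y_i$ from Lemma B.4. Repeat one if necessary, so that there are exactly $J_0+1$. Let
$$U=\operatorname{span}\{g\in\mathbb Z^m:\ |g|\le R\text{ and }|\langle g,y_i\rangle|\le1\text{ for all }i\}.$$
By (a) and (b), $T\subseteq U\subseteq x^\perp$. We can specify $x^\perp$, and hence $x$, by four choices.

1. Choose the lotteries underlying the $y_i$. There are at most $2^{\ell(J_0+1)}$ options.
2. For each $i\le J_0$, choose the set of integer vectors with $|g|\le R$ and $|\langle g,y_i\rangle|\le1$. As the scale of $y_i$ varies, these sets form a chain of nonempty subsets of a set of size at most $Q^m$. So there are at most $Q^{mJ_0}$ options in total.
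3. Choose $U$. As the scale of the last vector varies, $U$ runs through a chain of subspaces. So there are at most $m+1$ options.
4. Choose the vectors in Lemma B.4(i), padding with zeros. There are at most $Q^{mJ_0}$ options.

The number of easy vectors is therefore at most
$$(m+1)\,2^{\ell+J_0(\ell+2mL)}\le(m+1)\,2^{(1-3\delta/4)M}.$$
By (3), some $x\in X$ is not easy. For this $x$,
$$\log\frac1{p(x)}\ge\frac{(J_0+1)\log W}{2}\ge\frac{\delta^2\,m(m-1)L^2}{128\,(\ell+2mL)}.$$
Lemma B.3 and $n-m\ge n/2$ complete the proof. ∎

### B.4 Counting subspaces defined by sparse queries

There are infinitely many sparse queries, so we need a different way to count the subspaces $U$. We describe each essential query only as precisely as the integer points require.

**Lemma B.5.** *For every $\sigma\ge1$ there is a family $\mathcal U$ of at most $m^{O(m^2)}(R^m/\sigma)^{k+1}$ subspaces with the following property.*

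*Let $y_1,\dots,y_j$ be $k$-sparse vectors, where $j\le m$. Let $T$ be a set of at least $\sigma$ integer vectors of norm at most $R$, with $|\langle a,y_i\rangle|\le1$ for all $a\in T$ and all $i$. Then some $U\in\mathcal U$ contains $T$ and is spanned by integer vectors $g$ with $|g|\le10mR$ and $\max_i|\langle g,y_i\rangle|\le30m$.*

*Proof.* Put $\eta=1/(10m)$. We construct $U$ by a process, and then count its possible outcomes.

**The process.** A *state* is a subspace $U$ with an inner-product norm $\|\cdot\|$, such that $U$ is spanned by integer vectors of norm at most 1. Start with $U=\mathbb R^m$ and $\|g\|=\eta|g|/R$. In a given state, let
$$\nu(y)=\max\{\langle g,y\rangle:\ g\in U,\ \|g\|\le1\}.$$
While some $y=y_i$ has $\nu:=\nu(y)>3/\eta$, perform the following step.

Let $E$ be the space of functionals on $U$ induced by vectors supported within $\operatorname{supp}(y)$, equipped with the dual norm. Then $\dim E\le k$, and $y/\nu$ induces a unit vector of $E$.

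For $s=1,2,4,\dots$, fix an $(\eta/s)$-net in the unit sphere of $E$ with at most $(3s/\eta)^k$ points. The net depends only on the state, the support and $s$. Let $\varphi_s$ be a net point nearest to $y/\nu$, and define
$$\|g\|_s^2=\|g\|^2+s^2\varphi_s(g)^2,\qquad U_s=\operatorname{span}\{g\in U\cap\mathbb Z^m:\ \|g\|_s\le1\}.$$
Take the least $s$ for which $U_s\ne U$ or $2s>\eta\nu$, and move to the state $(U_s,\|\cdot\|_s)$. By minimality and $\eta\nu>3$, we have $s\le\eta\nu$.

**There are at most $2m$ steps.** Norms only grow and subspaces only shrink, so no $\nu(y_i)$ ever increases. Suppose $2s>\eta\nu$. Then every $g\in U$ with $\|g\|_s\le1$ satisfies
$$|\langle g,y\rangle|\le\nu\,(|\varphi_s(g)|+\eta/s)\le\nu(1+\eta)/s\le3/\eta,$$
so $y$ is never selected again. Every other step lowers the dimension.

**The final subspace has the required properties.** Suppose $a\in T$ lies in the current subspace and $\|a\|\le1$. Then
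$$s|\varphi_s(a)|\le s/\nu+\eta\le2\eta.$$
By induction, $\|a\|^2\le\eta^2+8m\eta^2<1$ throughout, and $a$ stays in the subspace.

At the end, $U$ is spanned by integer vectors with $\|g\|\le1$. These satisfy $|g|\le R/\eta=10mR$ and $|\langle g,y_i\rangle|\le3/\eta=30m$.

**The product of the chosen values $s$ is bounded.** Let $D$ be the determinant of $U\cap\mathbb Z^m$ in the current norm. Initially $D=(\eta/R)^m$. Since $\varphi_s$ is a unit functional, changing the norm on $U$ to $\|\cdot\|_s$ multiplies $D$ by $\sqrt{1+s^2}\ge s$.

We claim that $U$ is spanned by integer vectors with $\|g\|_s\le3$. For $s=1$, this follows from $\|g\|_1\le\sqrt2\|g\|$. For $s>1$, minimality gives $U=U_{s/2}$. Moreover, $\|g\|_{s/2}\le1$ implies $\|g\|\le1$ and $s|\varphi_s(g)|\le2+3\eta$. This proves the claim.

By (F2), passing from $U$ to $U_s$ therefore divides $D$ by at most 3 per lost dimension. At the end,
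$$D\ge\Big(\frac{\eta}{3R}\Big)^m\prod s.$$

The final lattice contains $\dim U$ independent vectors of norm at most 1, so its covering radius is at most $m/2$. The Voronoi cells of the points of $T$ thus lie in a ball of radius $1+m/2$. Comparing volumes gives $\sigma D\le(m+2)^m$. Hence
$$\prod s\le\Pi:=(30m(m+2)R)^m/\sigma.$$

**Counting outcomes.** Let $\mathcal U$ be the set of final subspaces over all valid inputs. An outcome is determined by the support, the value $s$ and the net point used in each step.

Writing the exponents of the values $s$ in unary shows that there are at most $2^{2m+1}\Pi$ sequences of them. For each sequence, there are at most $2^{2m^2}$ choices of supports and $(30m)^{2mk}\Pi^k$ choices of net points. So
$$|\mathcal U|\le m^{O(m^2)}\Pi^{k+1}=m^{O(m^2)}(R^m/\sigma)^{k+1}.\qquad∎$$

### B.5 Proof of Theorem 4.2

If $Q<(2500m^6)^4$, then $L=O(\log m)$, and the claimed bound is negative for large $C$. Otherwise take $\lambda=W=\lfloor Q^{1/4}\rfloor$. Then (1) holds and $Q\le W^5$.

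Assume a $\mathcal Y$-algorithm exists, and let $p=\min_{x\in X}p(x)>0$. We prove two inequalities for $p$.

**One omitted alternative.** Take any $x\in X$ and a certificate of mass $p(x)$, with $T$ and $y_1$ as in Lemma B.4. The vector $y_1$ has a zero coordinate, say coordinate $i$. The sine of its angle with $x$ is therefore at least $x_i/|x|\ge1/(2\sqrt m)$.

So $y'=\pi_{x^\perp}y_1$ has norm at least $1/(2\sqrt m\,B)$. Every $a\in T$ satisfies $|\langle a,y'\rangle|=|\langle a,y_1\rangle|\le1$. Lemma B.2, applied to the line $\mathbb Ry'$, gives $p\le p(x)\le W^{-1/2}$. That is,
$$\log(1/p)\ge\tfrac12\log W.\tag{4}$$

**Many omitted alternatives.** Apply Lemma B.5 with $\sigma=pW^{m-1}\ge1$. Then $R^m/\sigma=m^{O(m)}W^{m+1}/p$.

Every $x\in X$ has a certificate with $|T|\ge\sigma$. By Lemmas B.4(ii) and B.5, some $U\in\mathcal U$ satisfies $T\subseteq U\subseteq x^\perp$.

By Lemma B.4(i), $x$ is determined by $U$ and at most $2\log(1/p)/\log W$ integer vectors of norm at most $R$. Each of these has at most $Q^m\le W^{5m}$ possible values. Therefore $|X|\le|\mathcal U|\,p^{-10m}$.

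Lemma B.1 gives $\log|X|\ge m(m-2)\log W-O(1)$. Taking logarithms,
$$m(m-2)\log W\le(k+1)(m+1)\log W+(k+1+10m)\log(1/p)+O(m^2\log m).$$
Since $k+1\le m$, we have $(k+1)(m+1)\le m(k+2)$. Dividing by $m$ yields
$$11\log(1/p)\ge(m-k-4)\log W-O(m\log m).\tag{5}$$

Adding eight times (4) to (5), and using $\log W\ge L/5$, gives
$$\log(1/p)\ge\frac{(m-k)L}{95}-O(m\log m).$$
Lemma B.3, applied to an $x$ with $p(x)=p$, and $n-m\ge n/2$ complete the proof. ∎
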